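# Semiparametric estimation in the noisy blind deconvolution model: unknown circular noise and a sharp condition on the filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ergodic process with an unknown finite complex alphabet passes through an unknown filter $u$ and is observed in circular noise of unknown law and spectrum. With no parametric model for $u$ and no mixing assumption on the input, we construct strongly consistent estimates of the filter, the input distribution and the noise level. The estimate of the noise level is asymptotically normal at rate $\sqrt n$ when $\sum_k|k|^{1/4}|u_k|<\infty$, and the exponent $1/4$ cannot be lowered. The filter is estimated at rate $\sqrt n$ when it is parametric. When it is not and the input is weakly dependent, each of its coefficients is still estimated at that rate.

## 1 Introduction

Consider observations $Y_1,\dots,Y_n$ of the complex process
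$$Y_t=S_t+N_t,\qquad S_t=(u\star X)_t=\sum_{k\in\mathbb Z}u_kX_{t-k}.\tag{1.1}$$
The hidden input $X$ takes the values $a=(a_1,\dots,a_p)$ with probabilities $\Pi=(\pi_1,\dots,\pi_p)$. The filter $u$ has a convolution inverse $\theta$, and the noise has variance $\sigma_0^2=\mathbb E|N_0|^2$. We want to estimate the filter, $a$, $\Pi$ and $\sigma_0$.

Without noise, the problem was treated by Li [1995] for a known alphabet and by Gamboa & Gassiat [1996] for an unknown one. For white noise whose law is known up to scale, Gassiat & Gautherat [1998] obtained consistent estimates from a penalized Hankel determinant. Gassiat & Gautherat [1999] then proved a limit theorem for parametric filters. Gautherat & Gayraud [2007], cited below as [GG], removed the penalty and gave the asymptotic distribution of the estimates of the filter, $\sigma_0$, $a$ and $\Pi$. As far as we know, theirs is still the most complete limit theorem for (1.1). It assumes:

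- white Gaussian noise and a known $p$;
- a parametric filter whose decay implies $\sum_{|k|>K}|\theta_k|=o(1/K)$;
- a central limit theorem for the empirical moments.

Later work addresses neighbouring models. Gassiat & Rousseau [2016] allow i.i.d. noise of unknown law, but have no filter. Gassiat, Le Corff & Lehéricy [2022] recover the law of a signal at logarithmic rates when the unknown noise has independent components. Behr & Munk [2017] study instantaneous mixtures over a known alphabet.

We obtain the following results for circular noise of unknown law and spectrum.

1. The noise level has a $\sqrt n$-asymptotically normal estimate for a nonparametric filter and a merely ergodic input, provided $\sum|k|^{1/4}|u_k|<\infty$. No smaller exponent suffices, whatever the estimate.
2. In the parametric model of [GG], the filter, the alphabet and the noise level have jointly asymptotically normal estimates, and no central limit theorem has to be assumed.
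3. For weakly dependent inputs, the coefficients of a nonparametric filter and the differences $a_i-a_j$ are estimated at rate $\sqrt n$. The whole filter is estimated with the optimal exponent when its Sobolev index is at least $3/4$.

If the parameters have a known bound, $p$ may be unknown as well.

Circular noise does not affect moments that contain no complex conjugate. This is classical: it underlies the corrected estimates of Stefanski [1989] and the channel estimates of Zhou & Giannakis [2001] for known constellations. Criteria based on a polynomial vanishing on a known alphabet appear in Grellier & Comon [1998]. We add the remark that conjugation is itself a polynomial map on a finite alphabet, so these moments lose nothing about the signal. We then replace the hidden indicators $\mathbf 1\{X_t=a_j\}$ by polynomials that are flat at the points of the alphabet. Flatness plays the role of the higher-order orthogonality of Mackey, Syrgkanis & Zadik [2018] and Bonhomme et al. [2026].

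Section 2 gives the assumptions and characterizes the parameters. Section 3 defines the estimates, Section 4 states the results, and Section 5 discusses their scope. All proofs are in Section 6.

## 2 Assumptions and Characterization

### 2.1 Assumptions

A filter is a complex sequence in $\ell_1(\mathbb Z)$, and $\|\cdot\|_r$ is the $\ell_r$ norm. Put $\langle k\rangle=1+|k|$ and $|s|_\eta=\sum_k\langle k\rangle^\eta|s_k|$.

**(A1)** $X$ is stationary and ergodic, with $p\ge2$ distinct values $a_1,\dots,a_p\in\mathbb C$. Every finite word has positive probability.

**(A2)** $|u|_{1/4}<\infty$, and $\sum_ku_ke^{ikx}\neq0$ for all real $x$.

**(A3)** $N$ is stationary, independent of $X$, and has all moments. For every real $\varphi$, the processes $(e^{i\varphi}N_t)_t$ and $(N_t)_t$ have the same law. There is an unknown constant $C$ such that, for all $r$,
$$\sum_{t_2,\dots,t_r}\big|\operatorname{cum}(N^{(1)}_0,N^{(2)}_{t_2},\dots,N^{(r)}_{t_r})\big|\le e^{Cr^2},$$
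where each $N^{(i)}$ is $N$ or $\overline N$.

**(A4)** $\theta$ belongs to a known set $\Theta$, relatively closed in the set of invertible filters, which contains no other filter of the form $(c\theta_{k-l})_k$. Moreover, either $p$ is known, or an integer $m\ge\max(|u|_{1/4},|\theta|_{1/4},\|a\|_\infty)$ is known.

**Remark 2.1.**

(i) By Wiener's lemma for polynomial weights, (A2) implies that $\theta$ exists and that $|\theta|_{1/4}<\infty$.

(ii) (A3) holds for $N=\psi\star\varepsilon$ with any filter $\psi$, when the $\varepsilon_t$ are i.i.d., rotation invariant and satisfy $\mathbb E|\varepsilon_0|^r\le e^{Cr^2}$. This allows lognormal amplitudes.

(iii) The set $\Theta$ is only needed to fix scale and delay. For $0<\lambda<1$, let $\Theta_\lambda$ consist of the inverses of the invertible filters $v$ such that
$$v_0=1,\qquad \sup_{k<0}|v_k|\le\lambda\|v\|_\infty\le1.$$
If $\lambda$ is none of the numbers $|u_k|/\|u\|_\infty$, exactly one rescaled shift of $u$ has this form. So for any $u$, a uniformly drawn $\lambda$ almost surely gives a valid convention.

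### 2.2 Characterizations

A *monomial* is a product $\mu=y_{k_1}\cdots y_{k_r}$ of variables $(y_k)_{k\in\mathbb Z}$, **without conjugates**. Its weight is $w(\mu)=\max_i\langle k_i\rangle$, and $w(1)=1$. A *polynomial* is a series $F=\sum f_\mu\mu$ of bounded degree with summable complex coefficients. Put $|F|_\eta=\sum|f_\mu|w(\mu)^\eta$, and let $F[y]_t$ be the value of $F$ at $(y_{t+k})_k$.

We identify a filter $s$ with the polynomial $\sum_ks_ky_{-k}$, so that $s[y]_t=(s\star y)_t$. For $b\in\mathbb C^q$, set
$$P_{s,b}=\prod_{j=1}^q(s-b_j).$$

**Lemma 2.1.** *Assume (A1)–(A3).*

*(i) $\mathbb E(F[Y]_t\mid X)=F[S]_t$ for every polynomial $F$.*

*(ii) Every polynomial $F$ of degree at most $D$ has a companion $F^\dagger$, of degree at most $(p-1)D$, such that $F^\dagger[S]_t=\overline{F[S]_t}$ and $|F^\dagger|_\eta\le C_D|F|_\eta$ for $0\le\eta\le1/4$.*

*(iii) If $s\ne0$ and $(s\star S)_0$ lies almost surely in a set of at most $p$ points, then $s=(c\theta_{k-l})_k$ for some $c\ne0$ and $l\in\mathbb Z$.*

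*(iv) Assume also (A4), and let $s\in\Theta$, $b\in\mathbb C^q$, $q\le p$. If $\mathbb E(P_{s,b}^2\mu)[Y]_0=0$ for all monomials of degree at most $2p^2$, then $q=p$, $s=\theta$, and $b$ is a permutation of $a$.*

Part (iii) is the characterization of Gamboa & Gassiat [1996].

## 3 Estimation procedures

For a sequence $y$, let $y^n$ equal $y$ on $\{1,\dots,n\}$ and $0$ elsewhere. Minimizers are chosen measurably. An estimate takes an arbitrary value when its definition does not apply.

**Order and preliminary estimates.** Define
$$M_{n,D}(s,b)=\max_{\deg\mu\le D}w(\mu)^{-1/8}\Big|\frac1n\sum_{t=1}^n(P_{s,b}^2\,\mu)[Y^n]_t\Big|,$$
$$\mathcal C(m,q)=\{(s,b)\in\Theta\times\mathbb C^q:\ |s|_{1/4},\ |s^{-1}|_{1/4},\ \|b\|_\infty\le m\}.$$
Closed balls for $|\cdot|_{1/4}$ are compact for $|\cdot|_{1/8}$. Hence $\mathcal C(m,q)$ is compact for the latter norm, and $s\mapsto s^{-1}$ is continuous on it.

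Let $D_n=\lceil\log\log n\rceil$. Call $\mathcal C(m,q)$ *accepted* if $M_{n,D_n}\le n^{-1/4}$ at one of its points.

- If $p$ is known, let $\hat{\mathcal C}$ be the first accepted set among $\mathcal C(1,p),\mathcal C(2,p),\dots$
- Otherwise, let $\hat{\mathcal C}$ be the first accepted set among $\mathcal C(m,1),\mathcal C(m,2),\dots$

Let $\hat p$ be the second index of $\hat{\mathcal C}$, and let $(\tilde\theta,\tilde a)$ minimize $M_{n,2\hat p^2}$ over $\hat{\mathcal C}$. In the rest of this section we write $p$ for $\hat p$.

**Substitutes for the hidden symbols.** For $b$ with distinct coordinates, let $h_{j,b}$ be the Hermite interpolation polynomial of degree less than $4p$ such that $h_{j,b}-\mathbf 1_{\{i=j\}}$ has a zero of order at least $4$ at each $b_i$. Uniqueness gives $\sum_jh_{j,b}=1$. Set
$$\hat I_{t,0}=Y_t,\qquad \hat I_{t,j}=h_{j,\tilde a}\big((\tilde\theta\star Y^n)_t\big)\quad(1\le j\le p),$$
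$$\hat R_{ij}(k)=\frac1n\sum_{t\in T_k}\hat I_{t,i}\hat I_{t-k,j}\quad(0\le i,j\le p),$$
where $T_k=\{t:1\le t\le n,\ 1\le t-k\le n\}$.

**Probabilities and noise level.** Put
$$\hat\pi_j=\operatorname{Re}\frac1n\sum_{t=1}^n\hat I_{t,j}=\operatorname{Re}\sum_{i=1}^p\hat R_{ij}(0).$$
For an array $g=(g_{kj})_{k\in\mathbb Z,\,1\le j\le p}$, let
$$\Phi(g;R)=\operatorname{Re}\Big\{-2\sum_{k,j}\overline{g_{kj}}R_{0j}(k)+\sum_{k,l,i,j}g_{ki}\overline{g_{lj}}R_{ij}(l-k)\Big\}.$$
With $(v\otimes b)_{kj}=v_kb_j$, define
$$\hat\sigma^2=\frac1n\sum_{t=1}^n|Y_t|^2+\min_{(s,b)\in\hat{\mathcal C}}\Phi(s^{-1}\otimes b;\hat R).$$

**Parametric filter.** Let $\mathcal E$ be the real Hilbert space of complex arrays with norm $\|z\|^2=\sum_{k\in\mathbb Z}\sum_{j=1}^p2^{-|k|}|z_{kj}|^2$. Put
$$\Psi(s,b;R)_{kj}=\sum_ls_lR_{0j}(k-l)-\sum_{i=1}^pb_iR_{ij}(k).$$
Given a family $\{s(\xi):\xi\in\mathcal K\}$, let $(\hat\xi,\hat a)$ minimize $\|\Psi(s(\xi),b;\hat R)\|$ over $\xi\in\mathcal K$ and $\|b-\tilde a\|_\infty\le1$.

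**Nonparametric filter.** Fix an integer $K$. For $|k|\le K$, define the row vector and the matrix
$$\hat\gamma(k)=\Big(\hat R_{0j}(k)-\hat\pi_j\frac1n\sum_{t=1}^nY_t\Big)_{1\le j<p},\qquad \hat\Gamma(k)=\big(\hat R_{ij}(k)-\hat\pi_i\hat\pi_j\big)_{1\le i,j<p}.$$
Set both to zero for $|k|>K$. With inverses taken for convolution, put
$$\hat f=\hat\gamma\star\hat\Gamma^{-1},\qquad \hat u_k=\hat f_{k,1}/\hat f_{0,1},\qquad\hat\theta=\hat u^{-1}.$$

## 4 Main results

The labels of the alphabet are arbitrary, so we number the $\tilde a_j$ so as to minimize $\|\tilde a-a\|_\infty$.

**Theorem 4.1.** *Under (A1)–(A4), almost surely $\hat p=p$ for all large $n$, and*
$$\|\tilde\theta-\theta\|_1\to0,\qquad\tilde a\to a,\qquad\hat\Pi\to\Pi,\qquad\hat\sigma^2\to\sigma_0^2.$$

To describe the limit laws, put $I_{t,0}=S_t$ and $I_{t,j}=\mathbf 1\{X_t=a_j\}$. Let
$$R^n_{ij}(k)=\frac1n\sum_{t\in T_k}I_{t,i}I_{t-k,j},\qquad \Pi^n=\Big(\frac1n\sum_{t=1}^nI_{t,j}\Big)_{1\le j\le p}.$$
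These are the statistics one would compute if $X$ and $S$ were observed. Define the polynomials $L_0=y_0$ and $L_j=h_{j,a}(\theta)$, and the centred stationary processes
$$\zeta_t^*=|Y_t|^2-|S_t|^2-\sigma_0^2,\qquad \zeta_t^{ijk}=L_i[Y]_tL_j[Y]_{t-k}-I_{t,i}I_{t-k,j}.$$
Let $(\mathbb G_*,\mathbb G_{ij}(k))$ be the corresponding centred Gaussian family. Its real and imaginary parts have the long-run covariances $\sum_t\operatorname{Cov}(\zeta_0,\zeta'_t)$ of the real and imaginary parts of these processes. Degenerate Gaussian laws are allowed.

**Theorem 4.2.** *Assume (A1)–(A4). Jointly, for any finite collection of deterministic summable arrays $\phi$,*
$$\sqrt n\sum_{i,j,k}\phi_{ijk}\big(\hat R_{ij}(k)-R^n_{ij}(k)\big)\xrightarrow{\mathcal L}\sum_{i,j,k}\phi_{ijk}\mathbb G_{ij}(k),\tag{4.1}$$
$$\sqrt n(\hat\sigma^2-\sigma_0^2)\xrightarrow{\mathcal L}\mathbb G_*+\Phi(u\otimes a;\mathbb G).\tag{4.2}$$
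*The convergence also holds jointly with any $X$-measurable sequence that converges in law, and the two limits are independent. In particular $\sqrt n(\hat\Pi-\Pi^n)$ is asymptotically normal, and so is $\sqrt n(\hat\Pi-\Pi)$ whenever $\sqrt n(\Pi^n-\Pi)$ is.*

For the filter we use either of two further assumptions. The first is parametric.

**(A5)** $\mathcal K\subset\mathbb R^d$ is compact, $s:\mathcal K\to\ell_1$ is continuous, and $\theta=s(\xi_0)$ for an interior point $\xi_0$. No other $\xi$ satisfies $s(\xi)\in\mathbb C\theta$. The map $s$ has a derivative $\dot s$ at $\xi_0$, with $\dot sx\notin\mathbb C\theta$ for $x\in\mathbb R^d\setminus\{0\}$. Finally, $|\theta|_{1/2}<\infty$.

Let $R_{ij}(k)=\mathbb E\,I_{0,i}I_{-k,j}$. Define the real-linear map $A:\mathbb R^d\times\mathbb C^p\to\mathcal E$ by $A(x,b)=\Psi(\dot sx,b;R)$.

**Theorem 4.3.** *Under (A1)–(A5), $A$ is injective and $(\hat\xi,\hat a)\to(\xi_0,a)$ almost surely. Jointly with the limits in Theorem 4.2,*
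$$\sqrt n\,(\hat\xi-\xi_0,\ \hat a-a)\xrightarrow{\mathcal L}-(A^*A)^{-1}A^*\,\Psi(\theta,a;\mathbb G).$$

**Corollary 4.1.** *Assume (M1)–(M7) and (P) of [GG], with the regularity of $s$ understood in $\ell_1$, and let $\sigma_0>0$. Then $(\hat\xi,\hat a,\hat\sigma)$ is strongly consistent and asymptotically normal at rate $\sqrt n$. Their central limit assumption (M8) is not needed, and their Gaussian white noise assumption (M4) may be replaced by (A3).*

For example, the signs of a long-memory fractional Gaussian noise form an input that satisfies (A1) and violates (M8).

The second assumption leaves the filter nonparametric. Let $H^\beta=\{s:\sum\langle k\rangle^{2\beta}|s_k|^2<\infty\}$ and $\Gamma(k)=(\operatorname{Cov}(I_{0,i},I_{-k,j}))_{1\le i,j<p}$.

**(A6)** The process $(I_{t,1},\dots,I_{t,p})$ has absolutely summable cumulants of each order, and $\sum_k\Gamma(k)e^{ikx}$ is nonsingular for all real $x$. The scale is fixed by $u_0=1$. For some $\beta>1/2$, $u$ and the entries of $\Gamma$ belong to $H^\beta$.

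The conditions on the input hold for i.i.d. sequences and for Markov chains with positive transition probabilities.

**Theorem 4.4.** *Assume (A1)–(A4) and (A6), and take $K=\lfloor n^{1/(2\beta+1)}\rfloor$. Then*
$$\|\hat u-u\|_2+\|\hat\theta-\theta\|_2=O_P\big(n^{-\beta/(2\beta+1)}\big).$$
*Every finite collection of the variables $\sqrt n(\hat u_k-u_k)$, $\sqrt n(\hat\theta_k-\theta_k)$ and $\sqrt n(\hat f_{0,j}-(a_j-a_p))$ has a centred Gaussian limit.*

The last theorem shows that three features of these results are forced. Consider the following submodel, with $p=4$ known:

- $X=b+X^0$, where $b\in\mathbb C$ and the $X^0_t$ are i.i.d. uniform on $\{(\pm1\pm i)/\sqrt2\}$;
- $N=\sigma_0W$, where $W$ is standard circular Gaussian white noise;
- $u_0=1$, $u_k=0$ for $k<0$, and $\sum_{k>0}|u_k|\le1/2$.

Here (A1), (A3) and the input conditions of (A6) hold, and (A4) holds with any $\Theta_\lambda$.

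**Theorem 4.5.** *In this submodel:*

*(i) Let $\eta<1/4$. No estimate of $\sigma_0^2$ has error $O_P(n^{-1/2})$ at every parameter with $|u|_\eta<\infty$.*

*(ii) Let $\beta\ge3/4$ and $\alpha>\beta/(2\beta+1)$. No estimate of $u$ has $\ell_2$ error $O_P(n^{-\alpha})$ at every parameter satisfying (A2) and $u\in H^\beta$.*

*(iii) Let $\beta>1/2$. No estimate of the centre $b$ of the alphabet has error $O_P(n^{-1/2})$ at every parameter satisfying (A2) and $u\in H^\beta$.*

**Remark 4.1.** These lower bounds exclude pointwise rates, so they compare directly with Theorems 4.2 and 4.4. Part (iii) explains why only differences of alphabet points appear in Theorem 4.4.

## 5 Discussion

- **The exponent 1/4.** An echo of amplitude $\epsilon$ at a lag beyond $n$ resembles extra noise of variance $\epsilon^2$. It is negligible at scale $n^{-1/2}$ only if $\epsilon=o(n^{-1/4})$. The proof of Theorem 4.5(i) makes this precise.
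- **The preliminary estimate.** We use no rate for $\tilde\theta$ and no sample splitting. The small value of the contrast directly bounds the bias of the $\hat I_{t,j}$ (Lemma 6.4). This is why ergodicity suffices.
- **Limitations.** Real-valued noise is not circular and is not covered. We do not claim efficiency, or a smaller variance than [GG] under their assumptions. Theorem 4.4 uses the value of $\beta$. The estimates involve global minimizations, and we have not studied them numerically.

## 6 Proofs

Constants $C$ are deterministic. They may depend on the model, but not on $n$, on lags, or on a degree $D$ that is displayed.

Since $w(\mu\mu')=\max(w(\mu),w(\mu'))$,
$$|FG|_\eta\le|F|_\eta|G|_\eta,\qquad |FG|_\eta\le|F|_\eta|G|_0+|F|_0|G|_\eta.\tag{6.1}$$
For $1\le t\le n$, put $\tau_t=\min(t,n+1-t)^{-1/4}$. The process $S$ is bounded, and truncation at time $t$ affects only monomials of weight greater than $\min(t,n+1-t)$. So for $\deg F\le D$,
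$$|F[S^n]_t|\le C^D|F|_0,\qquad|F[S^n]_t-F[S]_t|\le C^D|F|_{1/4}\,\tau_t.\tag{6.2}$$
Note that $\sum_t\tau_t^2=O(\sqrt n)$ and $\sum_t\tau_t^4=O(\log n)$.

**Proof of Lemma 2.1.** (i) Expand a monomial in $S+N$. Under rotation by $\varphi$, the mean of a product of $r\ge1$ noise factors is both unchanged and multiplied by $e^{ir\varphi}$. It therefore vanishes.

(ii) Let $Q$ be the polynomial of degree less than $p$ with $Q(a_j)=\overline{a_j}$ for all $j$. Put
$$y_k^\dagger=\sum_l\overline{u_l}\,Q\Big(\sum_i\theta_iy_{k-l-i}\Big).$$
Since $\theta\star S=X$, we have $y_k^\dagger[S]_t=\overline{S_{t+k}}$. A shift by $l$ multiplies weights by at most $\langle l\rangle$, so $|y_k^\dagger|_\eta\le C\langle k\rangle^\eta$.

Define $F^\dagger$ by conjugating the coefficients of $F$ and substituting $y_k^\dagger$ for $y_k$. The second inequality in (6.1) gives $|\mu^\dagger|_\eta\le C_Dw(\mu)^\eta$, and (ii) follows.

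(iii) Let $\psi=s\star u\ne0$. The law of $X$ has full support in $\{a_1,\dots,a_p\}^{\mathbb Z}$. So the continuous map $x\mapsto\sum\psi_kx_{-k}$ takes at most $p$ values on that whole space.

If $\psi_k\neq0$, varying $x_{-k}$ alone produces all of these values. If also $\psi_l\ne0$ with $l\ne k$, this finite set is invariant under translation by $\psi_l(a_2-a_1)\ne0$, which is impossible. Thus $\psi$ has a single nonzero coefficient.

(iv) By (i) and linearity, $\mathbb E(P_{s,b}^2G)[S]_0=0$ for every $G$ of degree at most $2p^2$. Taking $G=(P_{s,b}^\dagger)^2$ gives $\mathbb E|P_{s,b}[S]_0|^4=0$. Hence $(s\star S)_0\in\{b_1,\dots,b_q\}$ almost surely. By (iii) and (A4), $s=\theta$, and then every $a_j$ is among the $b_i$. ∎

The next lemma is a standard cumulant computation, included because we need uniformity in the lags. Let $Z$ be a stationary vector process with absolutely summable cumulants of each order, whose set of coordinates is closed under conjugation. A *product process* of degree $D'$ is $U_t=\prod_{i=1}^{D'}Z^{(j_i)}_{t+k_i}$.

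**Lemma 6.1.** *There are constants $B(D,r)$, independent of the lags, such that product processes of degree at most $D$ satisfy*
$$\sum_{t_2,\dots,t_r}|\operatorname{cum}(U^1_0,U^2_{t_2},\dots,U^r_{t_r})|\le B(D,r)\qquad(r\ge2).$$
*Moreover, for even $r$ and finitely supported deterministic $c$,*
$$\mathbb E\Big|\sum_tc_t(U_t-\mathbb EU_t)\Big|^r\le B(D,r)\|c\|_2^r.$$
*For $Z=(N,\overline N)$ one may take $B(D,r)=e^{C(Dr)^2}$.*

**Proof.** Write the factors of the $i$th product in row $i$ of a table. By the Leonov–Shiryaev formula (Brillinger [1975], Theorem 2.3.2), the joint cumulant is the sum, over the partitions of the table that connect all rows, of the products of the cumulants of the blocks.

Fix such a partition. Order its blocks so that the first meets row 1 and each later block meets a row already met. The times of the rows first met by the last block occur in that block only, and at least one argument of the block does not depend on them. The sum over these times is therefore at most the absolute cumulant sum of $Z$ of the order of that block. The same bound holds if there is no new row. Remove the blocks one by one in this way. There are at most $(Dr)^{Dr}$ partitions, which gives the first bound.

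Since $|c_{t_1}\cdots c_{t_j}|\le j^{-1}\sum_i|c_{t_i}|^j$, a joint cumulant of order $j\ge2$ of $\sum c_tU_t$ and its conjugate has modulus at most $B(D,j)\|c\|_j^j\le B(D,j)\|c\|_2^j$. Expressing moments through cumulants gives the second bound, after enlarging $B$. Under (A3), all the resulting constants are at most $e^{C(Dr)^2}$. ∎

Define
$$\nu_{n,k}(F,G)=\frac1n\sum_{t\in T_k}\big(F[Y^n]_tG[Y^n]_{t-k}-F[S^n]_tG[S^n]_{t-k}\big),$$
$$\Delta_{n,k}(D)=\sup_{\deg\mu,\,\deg\mu'\le D}\frac{|\nu_{n,k}(\mu,\mu')|}{(w(\mu)w(\mu'))^{1/8}}.$$
Thus $|\nu_{n,k}(F,G)|\le\Delta_{n,k}(D)|F|_{1/8}|G|_{1/8}$ for all $F,G$ of degree at most $D$, including random ones. We abbreviate $\Delta_{n,k}=\Delta_{n,k}(2p^2)$. Note that $4p\le2p^2$.

**Lemma 6.2.** *For $D\ge1$ and $r=8(D+2)$,*
$$\sup_k\mathbb E\,\Delta_{n,k}(D)^r\le e^{CD^4}n^{-r/2}.$$
*For deterministic $F,G$ of degree at most $D$,*
$$\mathbb E\big(n|\nu_{n,k}(F,G)|^2\mid X\big)\le C_D|F|_0^2|G|_0^2.\tag{6.3}$$

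**Proof.** Expanding $Y=S+N$ writes $\nu_{n,k}(\mu,\mu')$ as a sum of at most $4^D$ terms $n^{-1}\sum_{t=1}^nc_tU_t$. Here $U$ is a centred product process of $N$ of degree at most $2D$, and $c_t$ is $X$-measurable with $|c_t|\le C^D$. Lemma 6.1, applied conditionally on $X$, gives (6.3) and
$$\mathbb E|\nu_{n,k}(\mu,\mu')|^r\le e^{CD^4}n^{-r/2}.$$
At most $(2j)^D$ monomials of degree at most $D$ have weight $j$. So $\sum_\mu w(\mu)^{-r/8}\le2^D\sum_jj^{-2}$. Bounding the supremum of the $r$th powers by their sum ends the proof. ∎

**Lemma 6.3.** *Almost surely, $\hat{\mathcal C}$ is eventually equal to a fixed set $\mathcal C(m,p)$ containing $(\theta,a)$. Moreover, $|\tilde\theta-\theta|_{1/8}\to0$ and $\tilde a\to a$.*

**Proof.** Since $P_{\theta,a}[S]_t=0$, (6.2) gives $|P_{\theta,a}[S^n]_t|\le C\tau_t$. Hence, for $D\ge2p$,
$$M_{n,D}(\theta,a)\le C^Dn^{-1/2}+C\Delta_{n,0}(D).\tag{6.4}$$
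By Lemma 6.2, $\mathbb P(\Delta_{n,0}(D_n)>n^{-1/3})\le e^{CD_n^4}n^{-4}$, which is summable. So the first set in the list that contains $(\theta,a)$ is eventually accepted. Also, $\Delta_{n,0}\to0$ almost surely.

Work on the event where, in addition, the ergodic theorem holds for every $\mu[S]_t$. Fix $m'$ and $q\le p$. Suppose that, along a subsequence, $(s_n,b_n)\in\mathcal C(m',q)$ and $M_{n,2p^2}(s_n,b_n)\to0$. Pass to a further subsequence converging to some $(s,b)$. For each $\mu$ of degree at most $2p^2$, the convergence $\Delta_{n,0}\to0$, (6.2) and the ergodic theorem give
$$\frac1n\sum_t(P_{s_n,b_n}^2\mu)[Y^n]_t\to\mathbb E(P_{s,b}^2\mu)[S]_0.$$
This limit is zero. By Lemma 2.1(iv), $q=p$ and $(s,b)=(\theta,a)$ up to labels.

Therefore each of the finitely many earlier sets in the list is accepted only finitely often. By (6.4), the same argument applies to $(\tilde\theta,\tilde a)$ and proves its convergence. ∎

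From now on we take $n$ large enough for $\hat{\mathcal C}=\mathcal C(m,p)$. Put $\hat L_0=y_0$ and $\hat L_j=h_{j,\tilde a}(\tilde\theta)$. By Lemma 6.3 and (6.1), $|\hat L_j-L_j|_{1/8}\to0$ almost surely. The next lemma is the main step.

**Lemma 6.4.** *Almost surely,*
$$\rho_n:=\frac1n\sum_{t=1}^n\sum_{j=1}^p\big|\hat L_j[S^n]_t-I_{t,j}\big|=o(1)\,(n^{-1/2}+\Delta_{n,0}).$$

**Proof.** Let $P=P_{\tilde\theta,\tilde a}$ and $G=(P-P_{\theta,a})^\dagger$. Then $\deg G^2\le2p^2$, the norms $|P|_{1/4}$ and $|G|_{1/4}$ are bounded, and $|G|_{1/8}\to0$. Since $P_{\theta,a}[S]_t=0$, we have $G[S]_t=\overline{P[S]_t}$.

Write $x_t=P[S^n]_t$ and $x'_t=G[S^n]_t$. The minimizing property of $(\tilde\theta,\tilde a)$ and (6.4) give
$$\Big|\frac1n\sum_tx_t^2(x_t')^2\Big|\le\big(M_{n,2p^2}(\theta,a)+C\Delta_{n,0}\big)|G|_{1/8}^2=o(1)(n^{-1/2}+\Delta_{n,0}).$$
By (6.2), $|x'_t-\overline{x_t}|\le C\tau_t$. Young's inequality then yields $\operatorname{Re}(x_t^2(x_t')^2)\ge\frac12|x_t|^4-C\tau_t^4$. Since $\sum\tau_t^4=O(\log n)$, it follows that
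$$\frac1n\sum_t(|x_t|^4+\tau_t^4)=o(1)(n^{-1/2}+\Delta_{n,0}).\tag{6.5}$$

Suppose $X_t=a_i$. Then $(\tilde\theta\star S)_t-\tilde a_i\to0$ uniformly in $t$, so the other factors of $P[S]_t$ stay bounded away from zero. Thus $|(\tilde\theta\star S)_t-\tilde a_i|\le C|P[S]_t|$. By (6.2),
$$|(\tilde\theta\star S^n)_t-\tilde a_i|\le C(|x_t|+\tau_t).$$
The numbers $(\tilde\theta\star S^n)_t$ are bounded, and on bounded sets $|h_{j,\tilde a}(z)-\mathbf 1_{\{i=j\}}|\le C|z-\tilde a_i|^4$. The lemma now follows from (6.5). ∎

The variables $\hat L_j[S^n]_t$ are bounded. Hence, uniformly in $k$,
$$\hat R_{ij}(k)-R_{ij}^n(k)=\nu_{n,k}(\hat L_i,\hat L_j)+O(\rho_n).$$
Set $V_{n,k}=1+\sqrt n(\Delta_{n,0}+\Delta_{n,k})$. Almost surely, for large $n$ and uniformly in $k$, we obtain
$$\sqrt n\big(\hat R_{ij}(k)-R^n_{ij}(k)\big)=\sqrt n\,\nu_{n,k}(L_i,L_j)+o(1)V_{n,k},\tag{6.6}$$
$$\sqrt n\,|\hat R_{ij}(k)-R^n_{ij}(k)|\le CV_{n,k}.\tag{6.7}$$
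By Lemma 6.2, $\sup_{n,k}\mathbb EV_{n,k}^{16}<\infty$. Summing over $k$ shows that $\sup_k\langle k\rangle^{-1/8}V_{n,k}$ is bounded in $L^{16}$. With the Borel–Cantelli lemma, this shows that
$$\varepsilon_n:=\sup_{i,j,k}\langle k\rangle^{-1/8}|\hat R_{ij}(k)-R^n_{ij}(k)|$$
is $O_P(n^{-1/2})$ and tends to $0$ almost surely.

**Proof of Theorem 4.1.** Lemma 6.3 covers $\hat p$, $\tilde\theta$ and $\tilde a$. Since $\varepsilon_n\to0$, the ergodic theorem gives $\hat\Pi\to\Pi$.

For the noise level, let $\bar\zeta_n=n^{-1}\sum_{t=1}^n\zeta^*_t$. We have $\zeta_t^*=2\operatorname{Re}(\overline{S_t}N_t)+|N_t|^2-\sigma_0^2$, so Lemma 6.1 gives $\mathbb E\bar\zeta_n^4=O(n^{-2})$. Hence $\bar\zeta_n\to0$ almost surely.

Expanding a square gives the identity
$$\frac1n\sum_{t=1}^n|Y_t|^2+\Phi(g;\hat R)=\sigma_0^2+\bar\zeta_n+\Lambda_n(g)+\Phi(g;\hat R-R^n),\tag{6.8}$$
where
$$\Lambda_n(g)=\frac1n\sum_{t=1}^n|S_t|^2+\Phi(g;R^n)=\frac1n\sum_{t\in\mathbb Z}\Big|S^n_t-\sum_{k,j}g_{kj}I^n_{t-k,j}\Big|^2\ge0.$$
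Write $|g|_{1/8}=\sum\langle k\rangle^{1/8}|g_{kj}|$. Since $\langle l-k\rangle\le\langle k\rangle\langle l\rangle$, on sets bounded for this norm we have
$$|\Phi(g;\hat R-R^n)-\Phi(g';\hat R-R^n)|\le C\varepsilon_n|g-g'|_{1/8}.\tag{6.9}$$

Let $g^0=u\otimes a$ and $T(l)=\sum_{|k|\ge l}|u_k|$, so that $T(l)=o(l^{-1/4})$. At $g^0$, the residual in $\Lambda_n$ is $S_t^n-(u\star X^n)_t$. It involves only those $k$ for which exactly one of $t$ and $t-k$ lies in $[1,n]$.

The times $t\in[1-n,2n]$ therefore contribute at most $C\sum_{l=1}^nT(l)^2=o(\sqrt n)$ to $n\Lambda_n(g^0)$. At the remaining times, the residuals are bounded by $CT(n)$ and their moduli sum to at most $CnT(n)$. These times also contribute $o(\sqrt n)$. Thus
$$\Lambda_n(g^0)=o(n^{-1/2}).\tag{6.10}$$
Minimizing (6.8) now gives $|\hat\sigma^2-\sigma_0^2|\le|\bar\zeta_n|+\Lambda_n(g^0)+C\varepsilon_n\to0$. ∎

**Proof of Theorem 4.2.**

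*Limit of the cross moments.* By (6.6), the left side of (4.1) equals
$$\sqrt n\sum_{i,j,k}\phi_{ijk}\nu_{n,k}(L_i,L_j)+o_P(1).$$
We show that the leading terms and $\sqrt n\bar\zeta_n$ have the announced joint limit conditionally on $X$, for almost every $X$.

First truncate each $\phi$ and each $L_i$ to finitely many terms. Up to a bounded number of boundary terms, any real linear combination of the real and imaginary parts of the statistics is a finite sum
$$\sum_\alpha n^{-1/2}\sum_{t=1}^nc_t^\alpha(U_t^\alpha-\mathbb EU_t^\alpha).$$
Here the $U^\alpha$ are product processes of $(N,\overline N)$, and the $c^\alpha$ are bounded stationary functions of $X$.

By Lemma 6.1, the conditional cumulants of order $r\ge3$ are $O(n^{1-r/2})$. By the ergodic theorem and dominated convergence, the conditional variance tends almost surely to
$$\sum_{\alpha,\alpha'}\sum_{t\in\mathbb Z}\mathbb E(c_0^\alpha c_t^{\alpha'})\operatorname{cum}(U_0^\alpha,U_t^{\alpha'}).$$
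This is the long-run variance. The method of moments gives the conditional Gaussian limit.

By (6.3), the truncation error tends to zero in conditional $L^2$, uniformly in $n$ and $X$. The long-run covariances converge absolutely and are continuous under this approximation, by Lemma 6.1 with $r=2$. This proves (4.1), jointly with $\sqrt n\bar\zeta_n\to\mathbb G_*$. The conditional limit does not depend on $X$, which gives the assertion of independence.

*Limit of the noise level.* Let $\hat g$ attain the minimum that defines $\hat\sigma^2$. By (6.8)–(6.10), $\Lambda_n(\hat g)\to0$ almost surely. The array $R^n$ is bounded and converges coordinatewise to $R$. So any limit point $s^{-1}\otimes b$ of $\hat g$, with $(s,b)\in\mathcal C(m,p)$, satisfies
$$\mathbb E\Big|S_0-\sum_{k,j}(s^{-1})_kb_jI_{-k,j}\Big|^2=0.$$
By stationarity, $(s\star S)_0=\sum_jb_jI_{0,j}$. Lemma 2.1(iii) and (A4) give $s=\theta$, and then $b=a$. By compactness, $|\hat g-g^0|_{1/8}\to0$.

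Evaluate (6.8) at $g^0$ for an upper bound on $\hat\sigma^2$, and at $\hat g$ for a lower bound. This gives
$$-C\varepsilon_n|\hat g-g^0|_{1/8}\le\hat\sigma^2-\sigma_0^2-\bar\zeta_n-\Phi(g^0;\hat R-R^n)\le\Lambda_n(g^0).$$
Both bounds are $o_P(n^{-1/2})$. Since $\Phi(g^0;\cdot)$ is the real part of a linear form with summable coefficients, (4.2) follows. ∎

**Proof of Theorem 4.3.**

*Identification.* We have $\Psi(s,b;R)_{kj}=\mathbb E(ZI_{-k,j})$ with $Z=(s\star S)_0-\sum_ib_iI_{0,i}$. The variable $Z$ lies in the closed linear span of the indicators $I_{k,j}$, $j\ge1$. So $\Psi(s,b;R)=0$ if and only if $Z=0$.

If $Z=0$ and $s=0$, then $b=0$. If $Z=0$ and $s\ne0$, Lemma 2.1(iii) gives $cX_{-l}=\sum_ib_iI_{0,i}$, and (A1) forces $l=0$. The kernel of $\Psi(\cdot,\cdot;R)$ is therefore $\mathbb C(\theta,a)$. By (A5), $A$ is injective and $(\xi_0,a)$ is the only zero of $\Psi(s(\xi),b;R)$.

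*Consistency.* The Cauchy–Schwarz inequality and Young's convolution inequality give
$$\sup_{i,j,k}|\hat R_{ij}(k)|\le C\Big(1+\frac1n\sum_{t=1}^n|Y_t|^{8p}\Big).$$
The right side is almost surely bounded, by Birkhoff's theorem. So the operators $\Psi(\cdot,\cdot;\hat R):\ell_1\times\mathbb C^p\to\mathcal E$ are uniformly bounded. They converge pointwise to $\Psi(\cdot,\cdot;R)$ by dominated convergence, hence uniformly on compact sets. Consistency follows.

*The criterion at the true value.* We have
$$R^n_{ij}(k)=\frac1n\sum_{t=1}^nI_{t+k,i}I_{t,j}+O\big(\min(|k|/n,1)\big).$$
The main terms cancel in $\Psi(\theta,a;R^n)$, because $\theta\star S=X$. Thus
$$|\Psi(\theta,a;R^n)_{kj}|\le C\frac{|k|}n+C\sum_l|\theta_l|\min(|l|/n,1).$$
The last sum is $o(n^{-1/2})$ by dominated convergence, since $\sqrt n\min(|l|/n,1)\le|l|^{1/2}$.

Put $z_n=\Psi(\theta,a;\hat R)$. By (4.1), finitely many coordinates of $\sqrt nz_n$ converge jointly. By (6.7) and the summability of the weights $2^{-|k|}$, the coordinates with large $|k|$ are uniformly negligible in probability. Hence $\sqrt nz_n\to\Psi(\theta,a;\mathbb G)$ in law in $\mathcal E$.

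*Linearization.* Along any sequence $x=(\xi-\xi_0,b-a)\to0$, differentiability and the convergence of the operators give
$$\Psi(s(\xi),b;\hat R)=z_n+Ax+o(|x|).$$
Comparing the minimizer $\hat x$ with $x=0$ yields $\hat x=O_P(n^{-1/2})$.

Let $x^*=-(A^*A)^{-1}A^*z_n$, which is admissible with probability tending to one. Comparing $\hat x$ with $x^*$ and using Pythagoras' theorem, we get
$$\|A(\hat x-x^*)\|^2=\|z_n+A\hat x\|^2-\|z_n+Ax^*\|^2\le o_P(n^{-1}).$$
Thus $\hat x=x^*+o_P(n^{-1/2})$. ∎

**Proof of Corollary 4.1.** (M1)–(M3) are (A1), and (M4) implies (A3).

Assumption (M7) requires $\sum_{|k|>k(n)}|\theta_k|=o(n^{-1/2})$ for some $k(n)=o(\sqrt n)$. Taking $n=K^2$ gives $\sum_{|k|>K}|\theta_k|=o(1/K)$. So $|\theta|_\eta<\infty$ for all $\eta<1$. With (M5) and Wiener's lemma, this gives (A2).

The filters of [GG] are real, so real and complex proportionality between them coincide. Then (M6) gives (A4), with $\Theta$ the set of invertible $s(\xi)$. Next, (M6) and (P) give (A5), with $\xi_0$ interior as in their Remark 2.1. Apply Theorems 4.1–4.3 and the delta method. ∎

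**Proof of Theorem 4.4.** For $\beta>1/2$, the space $H^\beta\subset\ell_1$ is a convolution algebra that contains the inverse of each of its invertible filters. So $\theta$ and, by Cramer's rule, the entries of $\Omega=\Gamma^{-1}$ lie in $H^\beta$.

Let $f_k=u_k(a_j-a_p)_{j<p}$ and $\gamma(k)=(R_{0j}(k)-\pi_j\mathbb ES_0)_{j<p}$. Then $\gamma=f\star\Gamma$. Put
$$e=\hat\gamma-\gamma,\qquad E=\hat\Gamma-\Gamma,\qquad v_n=n^{-\beta/(2\beta+1)}.$$
Note that $K=o(\sqrt n)$ and $v_n^2=o(n^{-1/2})$.

The process $(S_t,\overline{S_t},I_{t,1},\dots,I_{t,p})$ has summable cumulants. By Lemma 6.1, $R^n_{ij}(k)$ has variance $O(1/n)$ uniformly in $k$. Its bias is $O(K/n)=o(n^{-1/2})$ for $|k|\le K$. The cumulant argument of Theorem 4.2 shows that finitely many coordinates of $\sqrt n(R^n-R)$ have a centred Gaussian limit.

Combine this with Theorem 4.2, (6.7) and the identity $n^{-1}\sum Y_t=\sum_{j\ge1}\hat R_{0j}(0)$. We obtain:

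- (a) finitely many coordinates of $\sqrt n(e,E)$ have a centred Gaussian limit;
- (b) with probability tending to one, all coordinates of $\sqrt n(e,E)$ with $|k|\le K$ are dominated by variables with uniformly bounded second moments.

For $|k|>K$, we have $(e,E)=-(\gamma,\Gamma)$. Hence
$$\|e\|_2+\|E\|_2=O_P\big(\sqrt{K/n}+K^{-\beta}\big)=O_P(v_n),\qquad\|e\|_1+\|E\|_1=o_P(1).$$
In particular, $\hat\Omega=\hat\Gamma^{-1}$ exists with probability tending to one, and $\|\hat\Omega\|_1=O_P(1)$. With $z=e-f\star E$,
$$\hat f-f=z\star\hat\Omega=z\star\Omega-z\star\Omega\star E\star\hat\Omega.$$
So $\|\hat f-f\|_2=O_P(v_n)$ and $\|\hat f-f\|_1=o_P(1)$. The last term of the display has supremum norm $O_P(\|z\|_2\|E\|_2)=o_P(n^{-1/2})$.

Let $\phi\in H^\beta$. Up to $o_P(n^{-1/2})$, a fixed coordinate of $\phi\star(\hat f-f)$ is a linear form in $(e,E)$ with deterministic coefficient sequences in $H^\beta$. By Cauchy–Schwarz, the lags beyond $K$ contribute $O(K^{-2\beta})=o(n^{-1/2})$. By (a), (b) and the summability of the coefficients, any finite collection of such forms, multiplied by $\sqrt n$, has a centred Gaussian limit.

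Finally,
$$\hat u-u=\big\{(\hat f_{\cdot,1}-f_{\cdot,1})-u\,(\hat f_{0,1}-f_{0,1})\big\}/\hat f_{0,1},$$
$$\hat\theta-\theta=-\theta\star\theta\star(\hat u-u)+\theta\star\theta\star\hat\theta\star(\hat u-u)\star(\hat u-u).$$
Here $f_{0,1}=a_1-a_p\ne0$, and $\|\hat\theta\|_1=O_P(1)$ because $\|\hat u-u\|_1=o_P(1)$. The last term is $o_P(v_n)$ in $\ell_2$ and $O_P(v_n^2)$ in supremum norm. Taking for $\phi$ the identity filter and $\theta\star\theta$ proves all the assertions. ∎

**Proof of Theorem 4.5.** We use infinite product priors, as for the individual lower bounds of Antos, Györfi & Kohler [2000]. Let $(\omega_i)_{i\ge1}$ be independent and uniform on $\{0,1\}$, and let $c>0$ be small. If a sequence of events has probability tending to zero for every $\omega$, then its prior-averaged probability also tends to zero. We contradict this in each case.

(i) Choose $\alpha$ with $\max(\eta,1/8)<\alpha<1/4$, and put $\epsilon_i=c2^{-i\alpha}$. Take $b=0$, $u_0=1$, $u_{2^{i+1}}=\omega_i\epsilon_i$, and all other coefficients zero. Let $\sigma_0^2=1-\sum_i\omega_i\epsilon_i^2$. Then $|u|_\eta<\infty$ for every $\omega$.

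Let $n=2^i$ and fix all bits except $\omega_i$. The block $X'_t=X_{t-2^{i+1}}$, $1\le t\le n$, is disjoint from the blocks read by all other coefficients. So the two laws of the sample arise by adding the same independent vector to
$$(\sigma W_t)_{t\le n}\qquad\text{and}\qquad\Big(\epsilon_iX'_t+\sqrt{\sigma^2-\epsilon_i^2}\;W_t\Big)_{t\le n},$$
where $\sigma^2\ge3/4$ is the noise variance when $\omega_i=0$.

Put $\epsilon=\epsilon_i/\sigma$. After scaling, these two vectors have $2n$ independent real coordinates, with respective laws $\mathcal N(0,1)$ and $\frac12\sum_\pm\mathcal N(\pm\epsilon,1-\epsilon^2)$. By Mehler's formula, with $\mathrm{He}_r$ the monic orthogonal polynomials of $\mathcal N(0,1)$, the chi-square divergence of the second law from the first is
$$\sum_{r\ge1}\frac{\epsilon^{2r}}{r!}\Big(\frac{\mathrm{He}_r(1)+\mathrm{He}_r(-1)}2\Big)^2=O(\epsilon^8),$$
because the terms $r=1,2,3$ vanish. Since $n\epsilon_i^8\to0$, the total variation distance between the two samples tends to zero, uniformly in the other bits.

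Any estimate of $\sigma_0^2$ therefore errs by at least $\epsilon_i^2/2$ with averaged probability at least $1/2-o(1)$. As $\sqrt n\,\epsilon_i^2\to\infty$, (i) follows.

In the remaining parts $\sigma_0=1$, and $Y$ equals $u\star X^0+W$ plus a fixed constant. By conditioning on $X^0$, the Kullback divergence between the samples under $u$ and $u'$ is at most $n\|u-u'\|_2^2$. When this is at most $1/2$, Pinsker's inequality shows that every test between them has average error at least $1/4$.

(ii) Choose $\beta'>\beta$ with $\beta'/(2\beta'+1)<\alpha$. Take $b=0$ and $u_k=c\,\omega_kk^{-\beta'-1/2}$ for $k\ge1$. These filters lie in $H^\beta$, and they satisfy (A2) because $\beta'>3/4$.

Let $J=\lceil n^{1/(2\beta'+1)}\rceil$. For $J\le k<2J$, guess $\omega_k$ by rounding the estimate of $u_k$ to the nearer of its two possible values. Each guess is wrong with averaged probability at least $1/4$. So with averaged probability at least $1/8$, at least $J/8$ guesses are wrong. On that event the $\ell_2$ error is at least a constant times $J^{-\beta'}$. Since $n^\alpha J^{-\beta'}\to\infty$, (ii) follows.

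(iii) Choose $\beta'>\max(\beta,3/4)$. Take $u_k=c\,\omega_i2^{-i(\beta'+1/2)}$ for $2^i\le k<2^{i+1}$, with $u_1=0$, and let $b=1/\sum_ku_k$. These filters satisfy (A2) and lie in $H^\beta$, and $Y=1+u\star X^0+W$.

For $n=\lfloor2^{2i\beta'}\rfloor$, changing $\omega_i$ gives $n\|u-u'\|_2^2\le c^2\le1/2$. It moves $b$ by at least $\delta_i=\frac49c\,2^{i/2-i\beta'}$. Any estimate of $b$ thus errs by at least $\delta_i/2$ with averaged probability at least $1/4$. Since $\sqrt n\,\delta_i\to\infty$, (iii) follows. ∎
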